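# Error Feedback for Muon, Without the Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** EF21-Muon combines layer-wise non-Euclidean updates with stochastic gradients, momentum, and compression in both directions. Its main convergence theorem was proved by balancing four coupled error recursions in a five-term Lyapunov function. We give a short, self-contained proof with the same assumptions, stepsizes and constants. We measure entire trajectories in one norm. There, both compression errors obey a single lemma, momentum is a delayed gradient plus noise, and the theorem follows from the triangle inequality and a completed square. The argument also removes the dimension-dependent norm-equivalence ratio from the momentum part of the stepsize condition. It contains the deterministic theorem as a special case and extends to $(L^0,L^1)$-smooth objectives.

## 1 Introduction

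Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) update each layer of a neural network in a geometry chosen for that layer. Running them on many machines requires compressed communication, and biased compression requires error feedback. EF21-Muon, due to Gruntkowska, Gaponov, Tovmasyan and Richtárik (2025), supplies both. We refer to that paper as [GGTR] and use the statements and numbering of its October 2025 arXiv version.

### 1.1 Distributed Training

A server and $n$ workers solve the nonconvex problem

$$\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{j=1}^n f_j(X)\Big\},$$

where worker $j$ can sample stochastic gradients of $f_j$. No similarity between the local functions is assumed.

The main guarantee of [GGTR] is its Theorem 19, the only one covering the complete method: several layers, noise, momentum and bidirectional compression. Theorems 14, 17 and 24 treat deterministic gradients, generalized smoothness, or both. Theorems 3–6 are the single-layer versions.

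### 1.2 The Cost of the Analysis

The proof of Theorem 19 extends the Euclidean argument of Fatkhullin et al. (2023). It derives recursions for two compression errors and two momentum errors, each through weighted Young inequalities. It then solves for four weights that make a Lyapunov function decrease up to noise. This leads to our question:

> *Can one prove the full guarantee without balancing these errors against one another?*

One can. Our **contributions** are as follows (see also Table 1).

1. **A short proof at full strength.** We prove Theorem 19 of [GGTR] as stated (Theorem 1). The only outside tools are elementary inequalities.
2. **A weaker stepsize condition.** The proof gives a stronger result (Theorem 2), in which the norm-equivalence ratio affects the stepsize only through the workers' compression.
3. **One argument for all regimes.** Theorem 14 becomes a corollary. Replacing second moments by first moments gives Theorems 17 and 24, after a necessary correction to their heterogeneity term (Theorem 3).

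**Table 1.** The two proofs of the main theorem.

| | [GGTR] | This paper |
|---|---|---|
| Compression errors | two separate recursions | one lemma, used twice |
| Momentum errors | two further recursions | an explicit formula |
| Conclusion | Lyapunov function with four weights | one completed square |
| Deterministic theorem | a second Lyapunov proof | a special case |

### 1.3 Outline

Section 2 recalls the method, Section 3 explains the idea, and Section 4 states the results. Appendix A discusses earlier work. Appendix B contains the entire proof of the main theorem. Appendices C and D treat generalized smoothness and the corrections.

## 2 Background

**Layers and norms.** Write $X=[X_1,\dots,X_p]$. Layer $i$ lies in a finite-dimensional Euclidean space with an additional norm $\|\cdot\|_{(i)}$, whose dual satisfies

$$\underline\rho_i\|U\|_2\le\|U\|_{(i)\star}\le\bar\rho_i\|U\|_2 .$$

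Let $\kappa_i:=\bar\rho_i/\underline\rho_i\ge1$. For Muon's spectral norm on $m_i\times n_i$ matrices, $\kappa_i=\sqrt{\min\{m_i,n_i\}}$.

**The sharp operator.** Let $G^\sharp$ be a maximizer of $U\mapsto\langle G,U\rangle-\frac12\|U\|^2$. Then $\langle G,G^\sharp\rangle=\|G\|_\star^2$ and $\|G^\sharp\|=\|G\|_\star$.

**Compression.** A random map $\mathcal C$ is *$\alpha$-contractive* in a norm $|\cdot|$, where $\alpha\in(0,1]$, if $\mathbb E|\mathcal C(U)-U|^2\le(1-\alpha)|U|^2$ for all $U$. The classes for the layer norm, its dual and the Euclidean norm are $\mathbb B(\alpha)$, $\mathbb B_\star(\alpha)$ and $\mathbb B_2(\alpha)$. Set

$$\tau(\alpha):=\frac{\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}},\qquad\text{so that}\qquad 1+\tau(\alpha)\le\frac2\alpha. \tag{1}$$

The server's compressors have parameter $\alpha_P$ and the workers' have $\alpha_D$. We write $\tau_P:=\tau(\alpha_P)$ and $\tau_D:=\tau(\alpha_D)$.

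**The algorithm.** EF21-Muon starts from a fixed $X^0=W^0$ and square-integrable $M_{i,j}^0,G_{i,j}^0$. With stepsizes $\gamma_i\ge0$ and momentum parameters $\beta_i\in(0,1]$, it iterates

$$\begin{aligned}
X_i^{k+1}&=X_i^k-\gamma_i(G_i^k)^\sharp,\\
W_i^{k+1}&=W_i^k+\mathcal C_i^k(X_i^{k+1}-W_i^k),\\
M_{i,j}^{k+1}&=(1-\beta_i)M_{i,j}^k+\beta_i\nabla_if_j(W^{k+1};\xi_j^{k+1}),\\
G_{i,j}^{k+1}&=G_{i,j}^k+\mathcal C_{i,j}^k(M_{i,j}^{k+1}-G_{i,j}^k).
\end{aligned}\tag{2}$$

Omitting the worker index of a vector means averaging over workers, as in $G_i^k=\frac1n\sum_jG_{i,j}^k$. Samples and compressors use randomness independent of the past, and the samples are independent across workers. The *deterministic variant* uses exact gradients, $\beta_i=1$ and $M_{i,j}^0=\nabla_if_j(X^0)$.

## 3 One Norm for the Whole Trajectory

Fix a horizon $K\ge1$. For random vectors indexed by time and, possibly, by workers, define

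$$[\![U_j^k]\!]:=\Big(\frac1{nK}\sum_{k=0}^{K-1}\sum_{j=1}^n\mathbb E\|U_j^k\|^2\Big)^{1/2}.$$

The indices $k,j$ inside the brackets are dummy variables. A subscript $\star$ or $2$ selects the dual or Euclidean norm. We use three immediate properties.

- The triangle inequality holds, by Minkowski's inequality.
- Averaging over workers does not increase the norm, by Jensen's inequality.
- Delay does not increase the norm: if $U^k=0$ for $k<0$, then $[\![U^{k-s}]\!]\le[\![U^k]\!]$ for $s\ge0$.

We express every error through the *speed* $v=[\![X^k-X^{k-1}]\!]$ of the model.

**Role of error feedback.** The second and fourth lines of (2) are the same operation: an estimate follows a moving target. Apart from noise and initialization, it trails by at most $\tau$ times the speed of the target. Thus $W$ stays within $\tau_Pv$ of $X$.

**Role of momentum.** Apart from noise and initialization, momentum is the gradient at $W^{k-s}$, averaged over a geometric delay $s$ of mean $1/\beta-1$. The point $W^{k-s}$ is within $(s+\tau_P)v$ of $X^k$. Delay and model compression therefore add, and no recursion is needed to describe their interaction.

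**Role of the stepsize.** The total gradient error is at most a multiple of $v$, plus noise. Since $v\le\gamma[\![G^k]\!]_\star$, a small stepsize makes the first part a small fraction of the search direction. This is enough for descent.

## 4 Convergence Results

**Assumption 1.** We have $f^\star:=\inf f>-\infty$. Write $\delta^0:=f(X^0)-f^\star$.

**Assumption 2 (Layer-wise smoothness).** For all $i,X,Y$,

$$\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le L_i\|X_i-Y_i\|_{(i)}.$$

Each $f_j$ satisfies the same condition with constants $L_{i,j}$. Write $\tilde L_i^2:=\frac1n\sum_jL_{i,j}^2$.

**Assumption 3.** The stochastic gradients are unbiased, and $\mathbb E\|\nabla_if_j(X;\xi_j)-\nabla_if_j(X)\|_2^2\le\sigma_i^2$ for all $i,j,X$.

The initialization enters through

$$\begin{gathered}
P_i:=\mathbb E\|M_i^0-\nabla_if(X^0)\|_2^2,\qquad
\tilde P_i:=\frac1n\sum_j\mathbb E\|M_{i,j}^0-\nabla_if_j(X^0)\|_2^2,\\
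S_i:=\frac1n\sum_j\mathbb E\|M_{i,j}^0-G_{i,j}^0\|_2^2 .
\end{gathered}$$

### 4.1 Smooth Setting

We begin with the main theorem. The original statement divides both sides by the mean stepsize.

**Theorem 1** ([GGTR], Theorem 19). *Let Assumptions 1–3 hold. Run (2) with $\mathcal C_i^k\in\mathbb B(\alpha_P)$, $\mathcal C_{i,j}^k\in\mathbb B_2(\alpha_D)$ and $\gamma_i\le(2L_i+2\sqrt{\zeta_i})^{-1}$, where*

$$\zeta_i:=\kappa_i^2\Big(\frac{12L_i^2}{\beta_i^2}+\frac{24(\beta_i+2)L_i^2}{\alpha_P^2}+\frac{36(\beta_i^2+4)\tilde L_i^2}{\alpha_D^2}+\frac{144\beta_i^2(2\beta_i+5)\tilde L_i^2}{\alpha_P^2\alpha_D^2}\Big).$$

*Then*

$$\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^p\gamma_i\mathbb E\|\nabla_if(X^k)\|_{(i)\star}^2\le\frac{4\Psi^0}K+24\sum_{i=1}^p\Big(\frac1n+\frac{(1-\alpha_D)\beta_i}{\alpha_D}+\frac{12\beta_i^2}{\alpha_D^2}\Big)\sigma_i^2\bar\rho_i^2\beta_i\gamma_i, \tag{3}$$

*where $\Psi^0:=\delta^0+\sum_i\gamma_i\bar\rho_i^2\big(6P_i/\beta_i+72\beta_i\tilde P_i/\alpha_D^2+6S_i/\alpha_D\big)$.*

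Our argument produces the following stronger form. Define

$$a_i^2:=\frac{P_i}{\beta_iK}+\frac{\beta_i\sigma_i^2}n,\qquad
\tilde a_i^2:=\frac{\tilde P_i}{\beta_iK}+\beta_i\sigma_i^2,\qquad
b_i^2:=\frac{S_i}{\alpha_DK}+\frac{(1-\alpha_D)\beta_i^2\sigma_i^2}{\alpha_D},$$

and

$$\Lambda_i:=L_i\Big(\frac1{\beta_i}+\tau_P\Big)+\kappa_i\tau_D\tilde L_i(1+2\beta_i\tau_P),\qquad
\nu_i:=\bar\rho_i(a_i+b_i+\beta_i\tau_D\tilde a_i).$$

**Theorem 2.** *In Theorem 1, replace the stepsize condition by $\gamma_i\Lambda_i\le2/7$. Then*

$$\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^p\gamma_i\mathbb E\|\nabla_if(X^k)\|_{(i)\star}^2\le\frac{4\delta^0}K+10\sum_{i=1}^p\gamma_i\nu_i^2. \tag{4}$$

*For the deterministic variant, one may instead take $\mathcal C_{i,j}^k\in\mathbb B_\star(\alpha_D)$, measure $S_i$ in the dual norm, and set $\underline\rho_i=\bar\rho_i=1$.*

The term $L_i/\beta_i$ in $\Lambda_i$ carries no factor $\kappa_i$. For one layer with zero initial errors, take $\gamma=2/(7\Lambda)$ and, for large $K$, $\beta=\sqrt{\delta^0Ln/(\bar\rho^2\sigma^2K)}$. The leading term of (4) is then of order $\sqrt{\delta^0L\bar\rho^2\sigma^2/(nK)}$. Optimizing (3) gives this expression with $\kappa L$ in place of $L$.

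**Corollary 1** ([GGTR], Theorems 3 and 14). *Let Assumptions 1 and 2 hold. Run the deterministic variant with $\mathcal C_i^k\in\mathbb B(\alpha_P)$, $\mathcal C_{i,j}^k\in\mathbb B_\star(\alpha_D)$ and*

$$\gamma_i\le\Big(2L_i+\frac4{\alpha_D}\sqrt{12+66/\alpha_P^2}\;\tilde L_i\Big)^{-1}.$$

*Then the left side of (4) is at most $\frac4K\big(\delta^0+\sum_i6\gamma_iS_i/\alpha_D\big)$, with $S_i$ measured in the dual norm.*

### 4.2 Generalized Smooth Setting

**Assumption 4 (Layer-wise $(L^0,L^1)$-smoothness).** The inequalities of Assumption 2 hold with $L_i$ and $L_{i,j}$ replaced by

$$\ell_i(X):=L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star},\qquad \ell_{i,j}(X):=L_{i,j}^0+L_{i,j}^1\|\nabla_if_j(X)\|_{(i)\star},$$

where all constants are nonnegative. Moreover, $f_j^\star:=\inf f_j>-\infty$. Write $\bar L_i^0:=\frac1n\sum_jL_{i,j}^0$ and $\Delta:=f^\star-\frac1n\sum_jf_j^\star\ge0$.

As in [GGTR], the server now sends the exact model, so $W^k=X^k$. The first line of (2) is replaced by the linear minimization oracle (LMO) step

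$$X_i^{k+1}\in\operatorname{argmin}\{\langle G_i^k,U\rangle:\|U-X_i^k\|_{(i)}\le t_i\}.$$

Define $P_i',\tilde P_i',S_i'$ like $P_i,\tilde P_i,S_i$, but with unsquared norms.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and let $\mathcal C_{i,j}^k\in\mathbb B_2(\alpha_D)$. Put $\lambda_i:=1/\beta_i-1+\kappa_i\tau_D$, $\omega:=\max_{i,j}\lambda_i(t_iL_{i,j}^1)^2$, and*

$$\begin{aligned}
c_0&:=\sum_it_i^2(L_i^0+4\lambda_i\bar L_i^0)+4\omega\Delta, & \Phi&:=\delta^0+2\sum_it_i\bar\rho_i\Big(\frac{P_i'}{\beta_i}+\tau_D\tilde P_i'+(1+\tau_D)S_i'\Big),\\
c_1&:=\max_i(t_iL_i^1)^2+4\omega, & R&:=\sum_it_i\bar\rho_i\sigma_i\big(2\sqrt{\beta_i/n}+4\tau_D\beta_i\big).
\end{aligned}$$

*Then, for arbitrary radii $t_i\ge0$,*

$$\min_{0\le k\le K}\sum_it_i\mathbb E\|\nabla_if(X^k)\|_{(i)\star}\le\frac{\exp(c_1(K+1))}{K+1}\,\Phi+c_0+R. \tag{5}$$

*The deterministic variant admits the same change of norm as in Theorem 2.*

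For any fixed $\eta_i>0$, the choices $\beta_i=(K+1)^{-1/2}$ and $t_i=\eta_i(K+1)^{-3/4}$ give the rate $\mathcal O(K^{-1/4})$. In the deterministic variant, $t_i=\eta_i(K+1)^{-1/2}$ gives $\mathcal O(K^{-1/2})$.

# Appendix

## A Related Work

### A.1 Error Feedback

EF21 is due to Richtárik et al. (2021), whose analysis already contains the one-step contraction and the constant $\tau(\alpha)$. Gruntkowska et al. (2023) introduced its server-side counterpart. Fatkhullin et al. (2023) added momentum, and we follow them in separating the fresh noise before bounding the compression error. The sharp-operator formulation of the method comes from [GGTR].

The normalized variants of Khirirat et al. (2024) and Sadiev et al. (2025) are also analyzed with Lyapunov functions. Smirnova and Kravatskiy (2026) obtain guarantees for sign compression by reduction to [GGTR]. Moayedikia (2026) gives a short buffer bound for a different scheme and explains that its argument does not apply to EF21. We know of no earlier simplification of the proof of Theorem 1.

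### A.2 Trajectory Norms and Momentum

Bounding the parts of a feedback loop in a sequence norm is the small-gain method of Zames (1966), used in distributed optimization by Nedić et al. (2017). The closest precedent for our Lemma 2 is Lemma 4.1 of Gao et al. (2025). It bounds the summed errors of a different mechanism, EControl, by the summed squared increments of its input. Their setting is convex and Euclidean, without momentum or model compression.

Splitting momentum into averaged exact gradients and averaged noise is standard (Cutkosky and Mehta, 2020; Liu et al., 2020), and [GGTR] unrolls momentum in the generalized smooth case. For uncompressed LMO steps, Kovalev (2025) already confines norm equivalence to the noise. Our contribution is to use these ideas to turn the interaction of momentum with both compressors into distances along one trajectory, with no loss in the constants.

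## B Convergence Analysis

Throughout, Assumptions 1–3 hold. All iterates are square-integrable, by induction in (2). When working in a fixed layer we drop the index $i$. Arguments of gradients still denote the full parameter vector.

### B.1 Descent Lemma

Let $g_i:=[\![G_i^k]\!]_\star$ and $e_i:=[\![\nabla_if(X^k)-G_i^k]\!]_\star$.

**Lemma 1.** *We have $\sum_i\gamma_i\big((1-L_i\gamma_i/2)g_i^2-e_ig_i\big)\le\delta^0/K$.*

*Proof.* Integrating the gradient along a segment gives

$$f(Y)\le f(X)+\sum_i\Big(\langle\nabla_if(X),Y_i-X_i\rangle+\frac{L_i}2\|Y_i-X_i\|_{(i)}^2\Big). \tag{6}$$

By the two properties of the sharp operator,

$$f(X^k)-f(X^{k+1})\ge\sum_i\gamma_i\Big(\big(1-\tfrac{L_i\gamma_i}2\big)\|G_i^k\|_{(i)\star}^2-\|\nabla_if(X^k)-G_i^k\|_{(i)\star}\|G_i^k\|_{(i)\star}\Big).$$

Take expectations, average over $k<K$, and apply Cauchy–Schwarz. ∎

### B.2 Auxiliary Lemmas

The first lemma handles both directions of communication.

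**Lemma 2 (Tracking).** *For $k\ge1$, let $\hat Y_j^k=\hat Y_j^{k-1}+\mathcal C_j^k(Y_j^k-\hat Y_j^{k-1})$, with compressors that are $\alpha$-contractive in a norm $|\cdot|$. Suppose that $Y_j^k-Y_j^{k-1}=D_j^k+E_j^k$ and that one of the following holds:*

- *$E_j^k=0$, in which case we put $\theta=0$;*
- *$|\cdot|$ is Euclidean and, given $(Y_j^{k-1},\hat Y_j^{k-1},D_j^k)$, the vector $E_j^k$ has mean zero and second moment at most $\theta^2$.*

*Put $D_j^0=0$ and $S=\frac1n\sum_j\mathbb E|Y_j^0-\hat Y_j^0|^2$. Then, in the trajectory norm built from $|\cdot|$,*

$$[\![Y_j^k-\hat Y_j^k]\!]\le\tau(\alpha)[\![D_j^k]\!]+b,\qquad b^2:=\frac S{\alpha K}+\frac{(1-\alpha)\theta^2}\alpha.$$

*Proof.* Let $q=\sqrt{1-\alpha}$, $x=[\![Y_j^k-\hat Y_j^k]\!]$ and $d=[\![D_j^k]\!]$. For $k\ge1$,

$$\mathbb E|Y_j^k-\hat Y_j^k|^2\le q^2\,\mathbb E|Y_j^k-\hat Y_j^{k-1}|^2\le q^2\,\mathbb E|Y_j^{k-1}-\hat Y_j^{k-1}+D_j^k|^2+q^2\theta^2.$$

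Sum over $j$ and $1\le k<K$, and add the terms with $k=0$. The triangle inequality gives $x^2\le q^2(x+d)^2+\alpha b^2$. Since $\alpha+q^2=1$, this rearranges to

$$(\alpha x-q^2d)^2\le q^2d^2+\alpha^2b^2.$$

Hence $\alpha x\le(q+q^2)d+\alpha b$, and $(q+q^2)/\alpha=\tau(\alpha)$. ∎

Next, set $X^k=W^k=X^0$ for $k<0$. The weights $\pi_s:=\beta(1-\beta)^s$, $s\ge0$, satisfy $\sum_s\pi_s=1$ and $\sum_s(s+1)\pi_s=1/\beta$. Define

$$V_j^k:=\sum_{s\ge0}\pi_s\nabla f_j(W^{k-s}),\qquad N_j^k:=M_j^k-V_j^k,\qquad Z_j^k:=\nabla f_j(W^k;\xi_j^k)-\nabla f_j(W^k).$$

**Lemma 3 (Momentum is delay plus noise).** *We have $[\![N^k]\!]_2\le a$ and $[\![N_j^k]\!]_2\le\tilde a$. For $k\ge1$,*

$$M_j^k-M_j^{k-1}=(V_j^k-V_j^{k-1})-\beta N_j^{k-1}+\beta Z_j^k. \tag{7}$$

*Proof.* By definition, $V_j^0=\nabla f_j(X^0)$ and $V_j^k=(1-\beta)V_j^{k-1}+\beta\nabla f_j(W^k)$. Subtracting this from the momentum update gives $N_j^k=(1-\beta)N_j^{k-1}+\beta Z_j^k$. This proves (7), and also

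$$N_j^k=(1-\beta)^kN_j^0+\sum_{s=0}^{k-1}\pi_sZ_j^{k-s}. \tag{8}$$

The terms in (8) are orthogonal in $L^2$. Since $\sum_s\pi_s^2\le\beta$, the sum over $s$ has second moment at most $\beta\sigma^2$. Its average over workers has second moment at most $\beta\sigma^2/n$. Average over $k$ and use $\sum_k(1-\beta)^{2k}\le1/\beta$. ∎

### B.3 Layer-Wise Smooth Case

*Proof of Theorem 2.* Fix a layer and let $v:=[\![X^k-X^{k-1}]\!]\le\gamma g$.

**Step I: Distances along the trajectory.** Lemma 2, applied without noise to $X$ and $W$, gives $[\![X^k-W^k]\!]\le\tau_Pv$. Walking along the trajectory of $X$, we obtain for every $s\ge0$

$$[\![X^k-W^{k-s}]\!]\le(s+\tau_P)v,\qquad[\![W^k-W^{k-s}]\!]\le(s+2\tau_P)v.$$

The definition of $V$ gives the identities

$$\begin{aligned}
\nabla f(X^k)-V^k&=\sum_s\pi_s\big(\nabla f(X^k)-\nabla f(W^{k-s})\big),\\
V_j^k-V_j^{k-1}&=\beta\sum_s\pi_s\big(\nabla f_j(W^k)-\nabla f_j(W^{k-s-1})\big).
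\end{aligned}\tag{9}$$

By smoothness and the triangle inequality,

$$[\![\nabla f(X^k)-V^k]\!]_\star\le L\Big(\frac1\beta-1+\tau_P\Big)v,\qquad[\![V_j^k-V_j^{k-1}]\!]_\star\le\tilde L(1+2\beta\tau_P)v.$$

**Step II: The gradient error.** Apply Lemma 2 to $M_j$ and $G_j$, using (7) with $E_j^k=\beta Z_j^k$ and $\theta=\beta\sigma$. The other terms on the right of (7) are determined before $\xi_j^k$ is drawn, so the hypothesis holds. Thus

$$[\![M_j^k-G_j^k]\!]_2\le\tau_D\Big(\frac{\tilde L(1+2\beta\tau_P)}{\underline\rho}\,v+\beta\tilde a\Big)+b.$$

Since $\nabla f(X^k)-G^k=(\nabla f(X^k)-V^k)-N^k+(M^k-G^k)$, adding the three bounds yields

$$e\le(\Lambda-L)\gamma g+\nu. \tag{10}$$

**Step III: Descent.** By (10), Lemma 1 and $\gamma_i\Lambda_i\le2/7$,

$$\sum_i\gamma_i\Big(\frac57g_i^2-\nu_ig_i\Big)\le\frac{\delta^0}K,\qquad[\![\nabla_if(X^k)]\!]_\star\le g_i+e_i\le\frac97g_i+\nu_i.$$

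In each layer,

$$\Big(\frac97g+\nu\Big)^2\le4\Big(\frac57g^2-\nu g\Big)+10\nu^2,$$

because the difference of the two sides is $(3\nu-\frac{23}{21}g)^2+\frac2{441}g^2$. Multiplying by $\gamma_i$ and summing proves (4).

The Euclidean structure was used only for orthogonality of the noise. In the deterministic variant $Z_j^k=N_j^k=0$, so the same proof works with $\|\cdot\|_\star$ in place of $\|\cdot\|_2$. ∎

It remains to compare constants.

*Proof of Theorem 1.* By (1), $\kappa\ge1$ and Cauchy–Schwarz,

$$\Lambda^2\le\kappa^2\Big(\frac L\beta+\frac{2L}{\alpha_P}+\frac{2\tilde L}{\alpha_D}+\frac{8\beta\tilde L}{\alpha_P\alpha_D}\Big)^2\le\Big(\frac1{12}+\frac4{48}+\frac4{144}+\frac{64}{720}\Big)\zeta=\frac{17}{60}\zeta.$$

Hence $\gamma^2\Lambda^2\le17/240<(2/7)^2$, and Theorem 2 applies. Similarly,

$$10\nu^2\le10\Big(1+1+\frac13\Big)\bar\rho^2\big(a^2+b^2+3\beta^2\tau_D^2\tilde a^2\big)\le24\bar\rho^2\Big(a^2+b^2+\frac{12\beta^2}{\alpha_D^2}\tilde a^2\Big).$$

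Inserting this in (4) and expanding $a^2,b^2,\tilde a^2$ gives exactly (3). ∎

*Proof of Corollary 1.* Since $\frac1n\sum_jL_{i,j}\le\tilde L_i$, the function $f$ is also smooth with constants $\tilde L_i$. Use these in the last assertion of Theorem 2. Then

$$\Lambda\le2\tilde L(1+\tau_P)(1+\tau_D)\le\frac{8\tilde L}{\alpha_P\alpha_D},$$

so $\gamma\Lambda\le2/\sqrt{66}<2/7$. Finally, $\nu^2=S/(\alpha_DK)$ and $10\le24$. ∎

## C Layer-Wise $(L^0,L^1)$-Smooth Case

The next lemma plays the role of Lemmas 10 and 11 of [GGTR], which follow Khirirat et al. (2024).

**Lemma 4.** *Under Assumptions 1 and 4, for all weights $w_i\ge0$,*

$$\sum_iw_i\ell_i(X)\le2\sum_iw_iL_i^0+2\max_i\big(w_i(L_i^1)^2\big)\,(f(X)-f^\star).$$

*The same holds for each $f_j$, with its own constants and infimum.*

*Proof.* Inequality (6) holds with $\ell_i=\ell_i(X)$ in place of $L_i$. Minimizing over the layers with $\ell_i>0$, with the others fixed, gives

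$$\sum_{i:\ell_i>0}\frac{\|\nabla_if(X)\|_{(i)\star}^2}{\ell_i}\le2(f(X)-f^\star).$$

Now use $\ell_i\le2L_i^0+(\ell_i-L_i^0)^2/\ell_i$ and $\ell_i-L_i^0=L_i^1\|\nabla_if(X)\|_{(i)\star}$. ∎

*Proof of Theorem 3.* Fix $m\le K+1$. We use the first-moment norm $\langle\!\langle U_j^k\rangle\!\rangle:=\frac1n\sum_{k=0}^{m-1}\sum_j\mathbb E\|U_j^k\|$, which has the three properties of Section 3.

**Step I: The gradient error.** In a fixed layer, let

$$u:=\langle\!\langle\nabla f_j(X^k)-\nabla f_j(X^{k-1})\rangle\!\rangle_\star\le\frac tn\sum_{k=0}^{m-1}\sum_j\mathbb E\,\ell_{i,j}(X^k).$$

Since $W=X$, identities (9) and (8) give

$$\begin{aligned}
\langle\!\langle\nabla f(X^k)-V^k\rangle\!\rangle_\star&\le(1/\beta-1)u, &\langle\!\langle V_j^k-V_j^{k-1}\rangle\!\rangle_\star&\le u,\\
\langle\!\langle N^k\rangle\!\rangle_2&\le P'/\beta+m\sigma\sqrt{\beta/n}, &\langle\!\langle N_j^k\rangle\!\rangle_2&\le\tilde P'/\beta+m\sigma.
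\end{aligned}$$

Put $M_j^{-1}:=M_j^0$. By (7), $d:=\langle\!\langle M_j^k-M_j^{k-1}\rangle\!\rangle_2\le u/\underline\rho+\tilde P'+2m\beta\sigma$.

Let $x:=\langle\!\langle M_j^k-G_j^k\rangle\!\rangle_2$. Contractivity and Jensen's inequality give $x\le S'+\sqrt{1-\alpha_D}\,(x+d)$, that is, $x\le(1+\tau_D)S'+\tau_Dd$. Adding the three errors as in (10),

$$\langle\!\langle\nabla f(X^k)-G^k\rangle\!\rangle_\star\le\lambda u+\bar\rho\Big(\frac{P'}\beta+\tau_D\tilde P'+(1+\tau_D)S'\Big)+m\bar\rho\sigma\big(\sqrt{\beta/n}+2\tau_D\beta\big). \tag{11}$$

**Step II: Descent.** In each layer, the LMO step satisfies

$$\langle\nabla f(X^k),X^{k+1}-X^k\rangle\le-t\|G^k\|_\star+t\|\nabla f(X^k)-G^k\|_\star\le-t\|\nabla f(X^k)\|_\star+2t\|\nabla f(X^k)-G^k\|_\star.$$

Let $\mu$ be the left side of (5) and $\delta^k:=\mathbb Ef(X^k)-f^\star$. Sum (6), with constants $\ell_i(X^k)$, over the first $m$ steps and insert (11). This gives

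$$\delta^m+m\mu\le\Phi+mR+\sum_{k=0}^{m-1}\mathbb E\,Q(X^k),\qquad Q:=\sum_it_i^2\Big(\frac{\ell_i}2+\frac{2\lambda_i}n\sum_j\ell_{i,j}\Big).$$

Lemma 4 gives $Q\le c_0+c_1(f-f^\star)$. Hence, for $0\le m\le K+1$,

$$\delta^m+m(\mu-c_0-R)\le T_m:=\Phi+c_1\sum_{k=0}^{m-1}\delta^k.$$

If $\mu\le c_0+R$, we are done. Otherwise $\delta^m\le T_m$, so $T_{m+1}\le(1+c_1)T_m$ and $T_{K+1}\le\exp(c_1(K+1))\Phi$. Taking $m=K+1$ proves (5). ∎

**Remark 1 (Theorem 24 of [GGTR]).** The radius conditions of that theorem imply

$$(K+1)(t_iL_i^1)^2\le\frac16,\qquad(K+1)\kappa_i\Big(\frac1\beta+\tau_D\Big)(t_iL_{i,j}^1)^2\le\frac1{12}.$$

Since $\lambda_i\le\kappa_i(1/\beta+\tau_D)$, the exponential in (5) is at most $\exp(1/2)<3$. Using the same bound on $\lambda_i$ in $c_0$ and dividing by $\frac1p\sum_it_i$ yields that theorem, with the correction of Appendix D.

**Remark 2 (Theorem 17 of [GGTR]).** The proof works for any $c_0,c_1\ge0$ with $Q\le c_0+c_1(f-f^\star)$. In the deterministic variant with dual-norm compressors, $\lambda_i=\tau_D$. Therefore $Q\le\sum_it_i^2\big(B_i+\frac{A_i}n\sum_j\|\nabla_if_j\|_{(i)\star}\big)$, where

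$$A_i:=\frac{L_i^1}2+2\tau_D\max_jL_{i,j}^1,\qquad B_i:=\frac{L_i^0}2+2\tau_D\bar L_i^0.$$

For $L_{i,j}^1>0$, Lemma 4 applied to $f_j$ with $w_i=t_i^2A_i/L_{i,j}^1$ shows that we may take

$$c_1=2\max_{i,j}t_i^2A_iL_{i,j}^1,\qquad c_0=c_1\Delta+\sum_it_i^2\Big(B_i+\frac{A_i}n\sum_j\frac{L_{i,j}^0}{L_{i,j}^1}\Big).$$

With $t_i=\eta_i/\sqrt{K+1}$, this is the corrected Theorem 17, with its factors $4$ improved to $2$.

## D Corrections to Companion Statements

Theorems 3, 14 and 19 of [GGTR] hold as printed. The following points explain where our other statements differ from that version.

**The initial variance.** Under the initialization $M_j^0=G_j^0=\nabla f_j(X^0;\xi_j^0)$, we have $P\le\sigma^2/n$, $\tilde P\le\sigma^2$ and $S=0$. For $p=1$, Theorem 1 therefore gives Theorem 5 of [GGTR] with middle term

$$\frac{24}K\Big(\frac1{n\beta}+\frac{12\beta}{\alpha_D^2}\Big)\sigma^2\bar\rho^2.$$

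The printed term has $\sigma$ and $\sqrt n$ in place of $\sigma^2$ and $n$, and that form is false. Take $n=1$, $f(x)=x^2/2$, $X^0=0$, no compression, and stochastic gradients $x+\sigma\xi$ with uniform signs $\xi$. Let $\beta=1/(2K)$ and $\gamma=\beta/8$, which is admissible for large $K$. Then $\mathbb E[X^k\mid\xi^0]=\sigma\xi^0x^k$, where

$$x^0=0,\quad y^0=1,\quad x^{k+1}=x^k-\gamma y^k,\quad y^{k+1}=(1-\beta)y^k+\beta x^{k+1}.$$

For $k\le K$, induction gives $|x^k|\le\gamma k\le1/16$ and $1\ge y^k\ge1-\frac{17}{16}\beta k\ge\frac25$. Hence $|x^k|\ge k/(40K)$. With $\sigma=K$, the left side of the printed bound is $\Omega(K^2)$ and its right side is $\mathcal O(K)$.

**The heterogeneity term.** Theorems 4, 6, 17 and 24 contain a term $\frac1n\sum_jw_j(f^\star-f_j^\star)$, with weights $w_j$ determined by the constants $L_{i,j}^1$. Add constants summing to zero to the functions $f_j$. This changes neither $f$ nor the iterates, but it can make the term arbitrarily negative unless all $w_j$ coincide. We replace the term by $(\max_jw_j)\Delta$, which agrees with it when they do.

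**The initial compression error.** Theorem 6 uses $G_j^0=\mathcal C_j^0(\nabla f_j(X^0;\xi_j^0))$, and its derivation bounds $S'$ by $\sqrt{1-\alpha_D}\,\sigma$. Contractivity gives only $S'\le\sqrt{1-\alpha_D}\,\big(\sigma+\frac1n\sum_j\|\nabla f_j(X^0)\|_2\big)$. Inserting this in (5) and dividing by $t$ adds a term of order $1/K$, which leaves the rate unchanged.
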